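# Optimal-Order Weighted Quantum Compiling for Every Infinite Group of Free Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ancilla-free compiling in $SU(d)$ when the gates of a subgroup $G$ are free and each use of one further gate $g$, or of its inverse, is charged. For finite $G$, Gong, Jiang and Deng showed that accuracy $\epsilon$ requires $\Omega(d^2\log(1/\epsilon)/\log|G|)$ uses. For infinite $G$ their bound reduces to $\Omega(1)$. We prove that, for every infinite $G$ and all sufficiently small $\epsilon$, the worst-case count for the best choice of $g$ is of order $d^2/m$, up to an additive constant. Here $m$ is the dimension of the closure of $G$, and the implied constants are absolute. The lower bound is a parameter count. The main result is a matching construction, which uses a sparse gate tailored to $G$ and is exact when $G$ is closed. In particular, $SU(d)$ is a product of $O(d^2/m)$ conjugates of any closed subgroup of dimension $m\ge1$. The construction also shows that the finite-group bound is attained up to a constant factor, by a suitable $g$, for the Clifford group on $n\geq5$ qubits and $\epsilon\le2^{-n}$.

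---

On many quantum devices the cheap operations form a group. Examples are single-qubit rotations, free-fermion evolutions, passive linear optics, phase masks and Clifford gates. Universality then needs an extra gate, and the compiler should call it as rarely as possible. Gong, Jiang and Deng [1] formulated this weighted problem for an arbitrary free group $G\subset SU(d)$. Their Theorem 2 gives the volume bound $\Omega(d^2\log(1/\epsilon)/\log|G|)$. For infinite $G$ they note that only $\Omega(1)$ remains, and they give a one-qubit example in which two uses suffice. This leaves open how the count depends on $d$ and on an infinite $G$, and whether the finite-group bound can be attained. Here, we answer the first question for the best extra gate and every infinite $G$, and the second for the Clifford group.

Earlier constructions treat particular groups. For diagonal phases and even $d$, López Pastor, Lundeen and Marquardt compile every unitary with $6d$ Fourier transforms [2]. For single-qubit gates, $O(4^n/n)$ entangling layers suffice if the layers may differ from one another [3]. Other results at the counting bound rest on conjectures. Lloyd and Maity argue, from a numerically tested conjecture, that $O(d^2)$ pulses of two generic Hamiltonians reach a neighborhood of the identity [4]. Parameter-optimal brick wall circuits are conjectured to be universal on the basis of a Jacobian test [5], although local control need not imply global coverage [6]. In group theory, Liebeck, Nikolov and Shalev conjectured that a finite simple group $X$ is a product of $O(\log|X|/\log|Y|)$ conjugates of any nontrivial subgroup $Y$ [7]. This was proved by Gill, Lifshitz, Pyber and Szabó and by Lifshitz [8]. In this paper we prove the counterpart for positive-dimensional closed subgroups of $SU(d)$, with all conjugating elements being powers of one gate. We know of no earlier bound of order $d^2/\dim G$ for general $G$.

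*Notations.*—A *word* of *cost* $k$ is a product
$$h_0g^{e_1}h_1\cdots g^{e_k}h_k,\qquad h_i\in G,\quad e_i=\pm1 .$$
It is *balanced* if $\sum_ie_i=0$. Let $N(G,g,\epsilon)$ be the least $k$ such that every element of $SU(d)$ is within operator-norm distance $\epsilon$ of a word of cost at most $k$. Disregarding global phases amounts to adding the center of $SU(d)$ to $G$. We write $G_j=g^jGg^{-j}$ and call the vectors of an orthonormal basis *levels*. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

Our compiled words are balanced, so the phase of $g$ is irrelevant and we may construct $g$ in $U(d)$. We will use the fact that every element of $SU(q)$ is a commutator in $SU(q)$. Indeed, if $z_1\cdots z_q=1$ and $a_k=z_1\cdots z_k$, then $\mathrm{diag}(z_k)$ is the commutator of $\mathrm{diag}(a_k)$ with the cyclic shift, and both factors can be rescaled to have determinant one.

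*A general theorem for infinite free groups.*—The closure of an infinite subgroup of $SU(d)$ is a Lie group of positive dimension. This dimension alone fixes the order of the optimal count.

**Theorem 1.** Let $G\subset SU(d)$ be a closed subgroup of dimension $m\ge1$. Then:

(1) There is $\epsilon_0(G)>0$ such that, for every $g\in SU(d)$ and $0\le\epsilon<\epsilon_0(G)$,
$$N(G,g,\epsilon)\ge\frac{d^2-1}{m}-1 .$$

(2) There are a gate $g\in SU(d)$ and integers $j_1,\dots,j_k$ such that, with $j_0=j_{k+1}=0$,
$$SU(d)=G_{j_1}G_{j_2}\cdots G_{j_k},\qquad k+\sum_{i=0}^{k}|j_{i+1}-j_i|=O\!\left(\frac{d^2}{m}\right). \tag{1}$$
In particular, $N(G,g,0)=O(d^2/m)$. In a suitable basis, $g$ has at most $12$ nonzero entries in each row.

*Proof.* Part (1) is the standard parameter count, as in Ref. [9]. The words of cost at most $k$ form a finite union of smooth images of compact manifolds of dimension at most $(k+1)m$. If $(k+1)m<d^2-1$, this set is compact and has measure zero, so its covering radius is positive. The radius is continuous in $g$, and hence has a positive minimum over $SU(d)$.

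For part (2) we give an outline, with the complete argument in Section A of the Supplementary Materials. We first find a set of levels on which $G$ acts as a product of full unitary groups of total dimension $\Omega(m)$. The same elements of $G$ also act on the other levels, in a way we do not control. We take $g=SV$, where $S$ is a permutation and $V$ mixes only controlled levels. Commutators then cancel the unwanted action exactly and let us synthesize $V$, and hence $S$, at constant cost. Next we schedule the unitary factors, whose sizes may differ widely, so that they work in parallel on one register. Finally, $S$ moves the remaining levels past this register, and block elimination produces the target. ∎

If $G$ is infinite but not closed, its words are dense among those of its closure. Part (1) and the bound $N=O(d^2/m)$ therefore persist for $\epsilon>0$, with $m=\dim\overline G$. Some instances are listed below.

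| Free gates | $m$ | Count for the best $g$ |
|---|---|---|
| Rotations of one spin | $3$ | $\Theta(d^2)$ |
| Single-qubit gates on $n\ge2$ qubits | $3n$ | $\Theta(4^n/n)$ |
| Matchgate circuits on $n\ge2$ qubits | $n(2n-1)$ | $\Theta(4^n/n^2)$ |
| Passive optics on $q\ge2$ modes, fixed photon number $\ge2$ | $q^2-1$ | $\Theta(d^2/q^2)$ |
| Diagonal phases | $d-1$ | $\Theta(d)$ |

The theorem also has a local consequence for gates that are not tailored to $G$. By Sard's theorem, the surjective product map $G^k\to SU(d)$ in Eq. (1) has a surjective differential at some point. At that point, one of its maximal minors is a real-analytic function of $g$ that does not vanish identically. So for Haar-almost every $g$, the same product contains a nonempty open set $\mathcal O$. For such $g$, every unitary in the neighborhood $\mathcal O\mathcal O^{-1}$ of the identity has cost $O(d^2/m)$. We do not bound the size of this neighborhood.

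*Compiling with one control Hamiltonian.*—The simplest case shows the mechanism and is needed in the general proof. Suppose that $G$ contains $e^{itH}$ for all real $t$, where $H\ne0$ is Hermitian and traceless. We claim that some $g$ compiles all of $SU(d)$ exactly at cost at most $14d^2$.

For $d=2$ this follows from the Euler decomposition, as in Ref. [1]. For $d\ge3$, order an eigenbasis of $H$ so that its eigenvalues satisfy $\lambda_2\notin\{\lambda_1,\lambda_3\}$. This is possible if $\lambda_2$ is chosen with least multiplicity. Let $S|j\rangle=|j+1\bmod d\rangle$, let $V$ act as $e^{i\pi\sigma_y/4}$ on levels $1,2$ and as the identity elsewhere, and put $g=SV$.

On levels $1,2$, the pulse $e^{itH}$ is a $z$-rotation by an arbitrary angle, up to a phase. So is the diagonal matrix $S^{-1}e^{itH}S$. Hence $g^{-1}e^{itH}g$ is an arbitrary $x$-rotation on these levels, up to a phase. All three operators are diagonal on the other levels.

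By the Euler decomposition, each $u\in SU(2)$ therefore has a balanced word of cost $2$ equal to $e^{i\phi}u\oplus J$, with $J$ diagonal. In the commutator of two such words, the phases and the diagonal parts cancel. Thus every $u\oplus I$ with $u\in SU(2)$ has a balanced word of cost $4$. This includes $V$, so $S=gV^{-1}$ has cost at most $5$.

By Givens elimination (Lemma 1 below), every element of $SU(d)$ is a product of $d$ expressions
$$S^{d-2}x_{d-1}S^{-1}x_{d-2}S^{-1}\cdots S^{-1}x_1,\qquad x_j\in SU(2)\oplus I. \tag{2}$$
Each costs at most $4(d-1)+10(d-2)\le14d$, which proves the claim.

*Finite free groups and Clifford gates.*—A finite group has no continuous phases, but independent signs can replace them at a logarithmic overhead.

**Theorem 2.** (1) If $G\subset SU(d)$ contains a subgroup isomorphic to $\mathbb Z_2^\ell$ with $\ell\ge13$, then there is a gate $g$ such that, for all $0<\epsilon<1$,
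$$N(G,g,\epsilon)=O\!\left(\frac{d^2}{\ell}\log\frac d\epsilon\right).$$

(2) Let $G$ be the group of $n$-qubit Clifford unitaries of determinant one, with $n\ge5$. For $0<\epsilon\le2^{-n}$,
$$\min_gN(G,g,\epsilon)=\Theta\!\left(\frac{4^n}{n^2}\log\frac1\epsilon\right),$$
and one gate $g$, independent of $\epsilon$, attains this order.

The proof is in Section B. The expression in part (2) is the lower bound that Ref. [1] obtains for the $T$ count. In this range of $\epsilon$, its order therefore cannot be improved by any argument that applies to all extra gates. For $T$ itself, a stronger bound is known. A circuit with $t$ gates $T^{\pm1}$ is a Clifford unitary times $t$ Pauli rotations [10], and counting these gives $\Omega(4^nn^{-1}\log(1/\epsilon))$; see also Ref. [11]. Our gate, which acts on the whole system, needs fewer uses than $T$ by a factor $\Omega(n)$.

*Discussion and conclusion.*—The construction has three limitations. The gate is designed for $G$ and need not be native to any hardware. Some such restriction is necessary, since the count diverges as $g$ approaches the identity when $G$ is not dense. We also use $g^{-1}$, and we have not optimized the constants, which are large. It remains open whether a Haar-random gate attains the same order globally, and whether the bound of Ref. [1] is attained for every finite group. Large cyclic subgroups of $SU(2)$ are a natural test for the second question.

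To summarize, for an infinite free group the $\Omega(1)$ bound can be raised to $(d^2-1)/m-1$ at small $\epsilon$, and for a suitable gate $O(d^2/m)$ uses always suffice. Up to a constant factor, neither the structure of the group nor the way it acts affects the optimal count.

---

# Supplementary Materials

Section A proves part (2) of Theorem 1, and Section B proves Theorem 2. A unitary on a set of levels *extends* to $h\in G$ if $h$ preserves their span and restricts to that unitary. A *step* is a balanced word whose cost is bounded by an absolute constant.

## A. Proof for Theorem 1

### I. Block elimination

Cut the levels into $a\ge2$ consecutive *cells* of $p$ levels each, the last possibly shorter. A *pair gate* at position $j$ is a unitary acting only on cells $j$ and $j+1$. A *sweep* is a product $u_{a-1}\cdots u_1$, where $u_j$ is a pair gate at position $j$. A *layer* is a product of pair gates at distinct positions of the same parity. The following is the block form of the triangular decomposition of Reck *et al.* [12].

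*Lemma 1.* (1) Every unitary is a product of at most $2a$ layers, whose parities do not depend on the unitary. (2) Every unitary of determinant one is a product of $a$ sweeps in which each gate has determinant one.

*Proof.* Consider the first $p$ columns of the unitary. Their restriction to the rows of cells $j$ and $j+1$ has rank at most $p$, so a pair gate can make it vanish on cell $j+1$. Do this for $j=a-1,\dots,1$, choosing the last gate so that the top block becomes the identity. The matrix now has the form $I\oplus U'$.

Repeat the procedure, so that pass $k$ uses positions $a-1,\dots,k$. Pass $a-1$ is a single gate, which we choose to cancel all that remains. Inverting expresses the unitary as $a-1$ sweeps.

Assign the gate at position $j$ in pass $k$ the time $(a-j)+2(k-1)\le2a-3$. Gates with equal times have distinct positions of the same parity. Overlapping gates keep their original order. This proves (1).

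For (2), write each gate as a diagonal matrix times a pair gate of determinant one, and move all the diagonal matrices to one end. Conjugation by a diagonal matrix preserves the position and determinant of a pair gate. The collected diagonal matrix has determinant one. It is one more sweep: for $j<a-1$, the diagonal gate at position $j$ sets the entries of cell $j$ and compensates its determinant on cell $j+1$, and the last gate sets the final two cells. ∎

### II. Levels controlled by the free group

*Lemma 2.* Let $G\subset SU(d)$ be closed, of dimension $m\ge1$. There are an orthonormal basis and disjoint sets of levels $\Lambda_1,\dots,\Lambda_s$, with union $\Lambda$, such that:

(i) every diagonal unitary on $\Lambda$ extends to a diagonal element of $G$;

(ii) every element of $\prod_iU(\Lambda_i)$ extends to an element of $G$.

Moreover, one of the following holds:

(A) all $|\Lambda_i|=1$, and $s\ge m/424$;

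(B) all $|\Lambda_i|\ge26$, and $\sum_i|\Lambda_i|^2\ge m/72$.

*Proof.* The Lie algebra of $G$ is the direct sum of its center and compact simple ideals. By the classification, a simple ideal of rank $\ell$ has dimension at most $4\ell^2$. Call it *large* if $\ell\ge54$.

Suppose first that the center and the ideals that are not large have total dimension at least $m/2$. Then a maximal torus has dimension $s\ge m/(2\cdot4\cdot53)=m/424$. Diagonalize this torus. Its Lie algebra is an $s$-dimensional subspace of $i\mathbb R^d$, so it projects bijectively onto some $s$ coordinates. Taking these as singletons gives (i), (ii) and (A).

Otherwise the ranks $\ell_1,\dots,\ell_s$ of the large ideals satisfy $\sum_i\ell_i^2\ge m/8$. Each large ideal is classical, and its Dynkin diagram contains $A_{\ell_i-1}$, so it contains $\mathfrak{su}(\ell_i)$. Integrating gives a representation $\pi:\prod_iSU(\ell_i)\to G$ that is nontrivial on every factor. Put $k_i=\lfloor\ell_i/2\rfloor$.

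We use the iterated Weyl branching rule [13]. The irreducible representation of $U(\ell)$ with highest weight $\lambda$ contains that of $U(k)$ with highest weight $\mu$ exactly when
$$\lambda_j\ge\mu_j\ge\lambda_{j+\ell-k}\qquad(1\le j\le k).$$
Let $2k\le\ell$ and $c=\lambda_k$. The weight $(c,\dots,c)$ always satisfies these inequalities. If the representation is nontrivial on $SU(\ell)$, then $\lambda_1>c$ or $\lambda_\ell<c$. In that case $(c+1,c,\dots,c)$ or $(c,\dots,c,c-1)$, respectively, also satisfies them. Thus every irreducible representation of $SU(\ell)$ has a nonzero $SU(k)$-fixed vector, and every nontrivial one also contains the defining representation of $SU(k)$ or its dual.

For each $i$, choose an irreducible constituent of $\pi$ that is nontrivial on the $i$th factor. It is a tensor product of irreducible representations of the factors. It therefore contains a subspace $F_i$ of dimension $k_i$ on which $SU(k_i)$ acts by the defining representation or its dual, while the other $SU(k_j)$ act trivially.

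The $F_i$ carry pairwise inequivalent irreducible representations of $\prod_jSU(k_j)$, so they are orthogonal. This group acts on their sum as all of $\prod_iSU(F_i)$. Choose a weight basis for its diagonal torus in each $F_i$, and in the orthogonal complement of their sum. The torus is then diagonal on the whole space. It realizes all diagonal unitaries on the sum that have determinant one on each $F_i$.

Let $\Lambda_i$ consist of all but one of the basis vectors of $F_i$. The omitted vector absorbs the determinant, which gives (i) and (ii). Finally, $|\Lambda_i|=k_i-1\ge\max\{26,\ell_i/3\}$, which gives (B). ∎

### III. Running blocks of different sizes in parallel

Keeping only the blocks of one size could lose a logarithmic factor. The next lemma avoids this loss with four fixed permutations.

*Lemma 3.* Let $R$ be a power of two. Among $R$ levels, let disjoint blocks be given whose sizes $r_1,\dots,r_s\ge2$ are powers of two. Put $M=\sum_ir_i^2$, and let $L=\prod_iU(r_i)$ act on the blocks and as the identity elsewhere. There are permutation matrices $P_1,\dots,P_4$ such that every element of $U(R)$ is a product of $O(R^2/M)$ factors from $L\cup\{P_1^{\pm1},\dots,P_4^{\pm1}\}$.

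*Proof.* Let $b=\max_ir_i$ and $K=R/b$, so that $b^2\le M\le bR$. We are free to order the levels, and we cut them into $K$ consecutive *segments* of $b$ levels. We first prove the following claim.

*For some integer $K'$ with $K/16\le K'\le K$, arbitrary unitaries on each of the first $K'$ segments can be applied together using $O(bR/M)$ factors.*

If $K\le16$, take $K'=1$ and make a largest block the first segment. Now let $K>16$, and let $n_r$ be the number of blocks of size $r$. Call a size $r\le b$ *useful* if $r\ge M/(4R)$. The other sizes contribute at most $M/4$ to $M$, because $\sum_rn_rr\le R$. The number of useful sizes is at most
$$1+\log_2(4bR/M)\le3+\log_2K .$$
Give each useful size $r$ a *region* of
$$k_r=\left\lfloor Kn_rr^2/M\right\rfloor$$
consecutive segments, and discard sizes with $k_r=0$. Let the regions fill the first $K'=\sum_rk_r$ segments. Then
$$K\ge K'\ge\tfrac34K-3-\log_2K\ge\tfrac14K .$$

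Cut region $r$ into $p_r=k_rb/r$ *slots* of $r$ levels. Order the levels so that $n_r'=\min\{n_r,p_r\}$ blocks of size $r$ occupy the first $n_r'$ slots. All other blocks stay idle. On region $r$, let $P_1$ be the cyclic shift by $r/2$ levels and $P_2$ the cyclic shift by $n_r'r$ levels. Both are the identity outside the regions.

Apply Lemma 1(1) within each segment of region $r$, using cells of size $r/2$. The desired unitary on that region becomes at most $4b/r$ layers. Each layer acts either on slots or on slots shifted by $r/2$.

For $t=0,1,\dots$, let *round* $t$ be
$$P_2^{\,t}\,\big(x_tP_1y_tP_1^{-1}\big)\,P_2^{-t},\qquad x_t,y_t\in L .$$
In region $r$, it can apply arbitrary gates to the slots numbered $tn_r'+1,\dots,(t+1)n_r'$ modulo $p_r$, or to their shifted versions. Hence any $\lceil p_r/n_r'\rceil$ consecutive rounds can perform one layer. The choices in different regions are independent, and a region that has finished applies identities. The number of rounds that region $r$ needs is at most
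$$\frac{4b}{r}\left(1+\frac{p_r}{n_r}\right)=\frac{4b}{r}+\frac{4k_rb^2}{n_rr^2}\le\frac{16bR}{M}+\frac{4Kb^2}{M}=\frac{20bR}{M}.$$
The powers of $P_2$ telescope, so the first $\tau$ rounds use $O(\tau)$ factors. This proves the claim.

Let $P_3$ and $P_4$ shift all $R$ levels cyclically by $K'b$ and $b/2$, respectively. Conjugating the claim by $P_3^j$ for $0\le j<16$ gives arbitrary unitaries on all $K$ segments with $O(bR/M)$ factors. Conjugating by $P_4$ gives the same for segments shifted by $b/2$. By Lemma 1(1) with cells of size $b/2$, at most $4K$ such layers give any element of $U(R)$. The total is $O(KbR/M)=O(R^2/M)$. ∎

### IV. The gate

Apply Lemma 2. If case (A) holds with $s\le12$, then $m\le12\cdot424$. The single-Hamiltonian construction of the main text then has cost $14d^2=O(d^2/m)$, and only the last paragraph of Section V is needed. So assume $|\Lambda|\ge13$.

Let $w$ be the largest power of two with $13w\le|\Lambda|$, and put $R=2w>|\Lambda|/13$. We order the levels and cut them into $a=\lceil d/w\rceil$ cells of size $w$, the last possibly shorter, with the first $13$ cells inside $\Lambda$. For $\alpha=0,\dots,4$, the *register* $W_\alpha$ consists of cells $2\alpha+1$ and $2\alpha+2$. The blocks in $W_0$ are chosen as follows.

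- In case (A), there are $w$ blocks of size $2$. The $j$th consists of the $j$th levels of cells $1$ and $2$. Thus $M=4w$.
- In case (B), let $r_i$ be the largest power of two not exceeding $|\Lambda_i|/13$. Then $r_i\ge2$, $r_i>|\Lambda_i|/26$ and $\sum_ir_i<R$. We choose the ordering so that $W_0$ contains a block of $r_i$ levels from each $\Lambda_i$.

In both cases
$$M=\Omega(m),\qquad M\le R^2. \tag{A1}$$
Let $P_1,\dots,P_4$ be the permutations that Lemma 3 gives for these blocks.

The *tape* consists of the $d-10w\ge3w$ levels after cell $10$. Define a permutation matrix $S$ that acts as the identity on $W_0$, as $P_\alpha$ on $W_\alpha$ for $\alpha=1,\dots,4$, and as the forward cyclic shift by $w$ levels on the tape.

The *head* $B$ consists of cells $1,\dots,12$. Both $B$ and $S(B)$ lie in the first $13$ cells, and hence in $\Lambda$. A *head gate* is an element of $SU(12)^w$, whose $j$th factor acts on the $j$th levels of the twelve cells. Head gates act as the identity outside $B$.

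Let $v$ be the $12$-point Fourier matrix, rescaled to have determinant one, and let $V$ be the head gate $(v,\dots,v)$. The expensive gate is
$$g=SV .$$
It has at most $12$ nonzero entries in each row. The next lemma uses the classical device of shrinking supports by commutators.

*Lemma 4.* Every head gate is a step.

*Proof.* Let $\Delta$ be the diagonal subgroup of $U(12)$, and put $\Delta'=v^{-1}\Delta v$. By Lemma 2(i), every element of $\Delta^w$ on $B$ extends to a diagonal element of $G$.

Since $S(B)\subset\Lambda$, we can also choose a diagonal $h\in G$ for which the diagonal matrix $S^{-1}hS$ has any prescribed phases on $B$. Then
$$g^{-1}hg=V^{-1}(S^{-1}hS)V$$
is an arbitrary element of $(\Delta')^w$ on $B$, and it is diagonal outside $B$.

The Lie algebras of $\Delta$ and $\Delta'$ generate $\mathfrak u(12)$. Indeed, they contain the matrices $iE_{jj}$ and $i$ times the all-ones matrix, where $E_{jk}$ are the matrix units. Commutators with $iE_{jj}$ and $iE_{kk}$ then give $i(E_{jk}+E_{kj})$ and $E_{jk}-E_{kj}$.

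We now use uniform finite generation [14]. If finitely many elements generate the Lie algebra of a compact connected Lie group, then every group element is a product of a uniformly bounded number of elements of their one-parameter subgroups. Hence $(\Delta\Delta')^\kappa=U(12)$ for an absolute constant $\kappa$.

Apply this at all $w$ positions at once. Every $u\in U(12)^w$ has a balanced word of cost $2\kappa$ equal to $u\oplus J$, where $J$ is diagonal. The commutator of $u\oplus J$ and $u'\oplus J'$ is $[u,u']\oplus I$, and every head gate has this form. ∎

In particular, $S=gV^{-1}$ is $g$ times a step.

### V. Compiling the target

*Stage 1: an arbitrary unitary on $W_0$, with a side effect.* We show that each factor allowed in Lemma 3 is the restriction to $W_0$ of a step that preserves the span of $W_0$.

In case (B), an element of $L$ extends to an element of $G$ by Lemma 2(ii). In case (A), it extends to a head gate, with the determinants compensated on cell $3$.

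For the permutations, let $X_\alpha$ exchange the registers $W_0$ and $W_\alpha$. This is an even permutation of the twelve cells, so it is a head gate. The word $SX_\alpha S^{-1}X_\alpha$ is balanced and has bounded cost. It acts on $W_0$ as $P_\alpha^{-1}$.

By Lemma 3, for every $u\in U(R)$ there is therefore a product of $O(R^2/M)$ steps equal to $u\oplus J$. Here $u$ acts on $W_0$, and $J$ is some unitary on the other levels.

*Stage 2: removing the side effect.* Call an element of $SU(2w)$ *paired* if its eigenvalues can be listed as $z_1^{\pm1},\dots,z_w^{\pm1}$. It then equals $uDu^{-1}$, where
$$D=\mathrm{diag}(z_1,\dots,z_w,z_1^{-1},\dots,z_w^{-1}).$$
The matrix $D\oplus I$ is a head gate, and
$$(u\oplus J)(D\oplus I)(u\oplus J)^{-1}=uDu^{-1}\oplus I .$$

Every element of $SU(2w)$ is a product of two paired elements, by the usual even–odd splitting of the torus (compare Ref. [15]). To see this, diagonalize it and let $a_k$ be the product of its first $k$ eigenvalues. It then equals
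$$\mathrm{diag}(a_1,a_1^{-1},\dots,a_{2w-1},a_{2w-1}^{-1})\cdot\mathrm{diag}(1,a_2,a_2^{-1},\dots,a_{2w-2},a_{2w-2}^{-1},1),$$
where the first factor uses the odd indices and the second the even ones. So every determinant-one pair gate at position $1$ is exactly a product of $O(R^2/M)$ steps.

*Stage 3: the whole space.* For $j\le11$, some even permutation of the twelve head cells sends $(1,2)$ to $(j,j+1)$. Conjugating by this head gate gives all determinant-one pair gates at position $j$, again with $O(R^2/M)$ steps.

For $j>11$, the image of cells $11$ and $12$ under $S^{j-11}$ contains cells $j$ and $j+1$. This remains true when cell $j+1$ is a shorter last cell. Hence every determinant-one pair gate at position $j$ equals $S^{j-11}xS^{-(j-11)}$, for such a gate $x$ at position $11$.

Within a sweep, the powers of $S$ telescope as in Eq. (2). A sweep thus uses $O(a)$ factors $S^{\pm1}$, of total exponent zero, and $O(aR^2/M)$ steps. By Lemma 1(2) and Eq. (A1), every element of $SU(d)$ has a balanced word of cost
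$$O\!\left(a^2\,\frac{R^2}{M}\right)=O\!\left(\frac{d^2}{M}\right)=O\!\left(\frac{d^2}{m}\right).$$

It remains to obtain the fixed product in Eq. (1). After padding with identity steps, our word is a sequence of $O(d^2/m)$ steps and letters $g^{\pm1}$. Its pattern does not depend on the target, and its total exponent is zero. The same holds for the single-Hamiltonian construction when $m$ is bounded.

A balanced word of cost at most $c$ lies in $(G_{-c}\cdots G_c)^{c+1}$. Replace each step by this set, with $c$ an absolute constant, and move the remaining letters $g^{\pm1}$ to the right, where they cancel. The result is a product of $O(d^2/m)$ groups $G_j$ that contains every target. Its first and last indices are $O(1)$, and consecutive indices differ by $O(1)$. This is Eq. (1). ∎

## B. Proof for Theorem 2

We use one published result. Suppose that a finite symmetric set of matrices with algebraic entries generates a dense subgroup of $SU(q)$. Bourgain and Gamburd proved that its averaging operator has a spectral gap [16]. By Harrow, Recht and Chuang [17], for $0<\delta<1$ every element of $SU(q)$ is then within $\delta$ of a product of at most $C\log(2/\delta)$ generators, where $C$ depends only on the set. We apply this to one fixed set in $SU(12)$.

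Index the basis of $\mathbb C^{12}$ by $0,\dots,11$. Put $\Pi_j=E_{jj}$ and $\Pi_k'=v^{-1}E_{kk}v$, and consider the $24$ reflections $I-2\Pi_j$ and $I-2\Pi_k'$. Their entries are algebraic.

*Lemma 5.* The products of two of these reflections generate a dense subgroup of $SU(12)$.

*Proof.* This subgroup has index at most two in the group generated by the reflections. The two closures therefore have the same Lie algebra $\mathfrak h$, which is invariant under conjugation by diagonal sign matrices.

Since $\mathrm{Tr}(\Pi_j\Pi_k')=1/12$, the product $(I-2\Pi_j)(I-2\Pi'_k)$ is a plane rotation by an angle $\theta$ with $\cos\theta=2/12-1=-5/6$. The number $2\cos\theta$ is not an algebraic integer, so $\theta/\pi$ is irrational. Hence $\mathfrak h$ contains the generator of this rotation, which is a real multiple of
$$12\,[\Pi_j,\Pi_k']=\sum_{l\ne j}\left(\omega^{k(l-j)}E_{jl}-\omega^{-k(l-j)}E_{lj}\right),\qquad\omega=e^{2\pi i/12}.$$
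Average its conjugates by $\mathrm{diag}(s_0,\dots,s_{11})$, with $s_i=\pm1$ and weight $s_js_l$. This isolates the $l$th summand. Taking $l=j+1$ and $k=0,3$ gives
$$E_{j,j+1}-E_{j+1,j}\in\mathfrak h,\qquad i(E_{j,j+1}+E_{j+1,j})\in\mathfrak h .$$
These elements generate $\mathfrak{su}(12)$. ∎

*Part (1).* Diagonalize the subgroup $\mathbb Z_2^\ell$. Its sign patterns form an $\ell$-dimensional subspace of $\mathbb F_2^d$, which projects bijectively onto some set $\Lambda$ of $\ell$ coordinates. Every sign pattern on $\Lambda$ thus extends to a diagonal element of $G$. Define $w$, $S$, $V$ and $g$ as in case (A) of Section A.IV. Then $w>\ell/26$.

In case (A), the construction of Section A.V uses $G$ only to make head gates. It therefore writes every target exactly as a product of $O(d^2/\ell)$ factors, each of which is a head gate or $g^{\pm1}$. This factorization does not depend on $G$. We only need to approximate the head gates.

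As in Lemma 4, we can apply independent sign matrices at the $w$ positions of the head at cost $0$. We can apply their conjugates by $v$ with a balanced word of cost $2$. Both kinds of word are diagonal outside the head.

Let $u\in SU(12)^w$. By Lemma 5 and the quoted result, each component of $u$ is within $\delta$ of a product of $O(\log(2/\delta))$ reflections. Pad these products with identities so that they all alternate between the two kinds of reflection, and run them in parallel. This gives a balanced word $\tilde u\oplus J$ of cost $O(\log(2/\delta))$, with $\|\tilde u-u\|\le\delta$ and $J$ diagonal. The error does not grow with $w$, because the norm of a direct sum is the largest norm of its summands.

In the commutator of two such words, the diagonal parts cancel exactly. Every head gate is therefore within $4\delta$ of a balanced word of cost $O(\log(2/\delta))$. Errors add over the $O(d^2/\ell)$ head gates, so $\delta=c\epsilon/d^2$ suffices for a small absolute constant $c$. This proves part (1).

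*Part (2).* For $n\ge3$, the gates $Z_j$ and $CZ_{jk}$ have determinant one. They generate $\mathbb Z_2^\ell$ with $\ell=n(n+1)/2$, because the Boolean monomials $x_j$ and $x_jx_k$ with $j<k$ are linearly independent. For $n\ge5$ we have $\ell\ge15$. If $\epsilon\le2^{-n}$, then $\log(d/\epsilon)\le2\log(1/\epsilon)$, and part (1) gives the upper bound.

The lower bound is that of Ref. [1]. We repeat the count to check that its constant is uniform in $n$. On the operator-norm ball of radius $1/4$ in $\mathfrak{su}(d)$, the exponential series gives $\|e^X-e^Y\|\ge\|X-Y\|/2$. Within this ball, the preimage of an $\epsilon$-ball has diameter at most $4\epsilon$. Comparing volumes shows that an $\epsilon$-net of $SU(d)$ has at least $(16\epsilon)^{-(d^2-1)}$ points.

There are at most $(2|G|)^{N+1}$ words of cost at most $N$. The Clifford group modulo phases has order at most $2^{2n^2+3n}$, so $|G|\le2^{2n^2+4n}$. For every $g$, therefore,
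$$N(G,g,\epsilon)+1\ge\frac{(4^n-1)\log_2\frac1{16\epsilon}}{2n^2+4n+1}.$$
For $n\ge5$ and $\epsilon\le2^{-n}$, the right side exceeds $2$, and $\log_2\frac1{16\epsilon}\ge\frac15\log_2\frac1\epsilon$. Hence $N(G,g,\epsilon)=\Omega(4^nn^{-2}\log(1/\epsilon))$. ∎
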